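\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Weighted EFX under Additive Valuations:\\ A Square-Root Law in the Weight Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted envy-freeness up to any good (WEFX) extends EFX to agents with unequal entitlements. For two agents with additive valuations, it may be unattainable but can be approximated within a constant factor. We determine how well it can be approximated when the number of additive agents is arbitrary. If the weights differ by a factor of at most $\rho$, the optimal approximation factor is $\Theta(\rho^{-1/2})$, whereas algorithms for unweighted EFX only guarantee $\Omega(1/\rho)$. If, in addition, there are at most $s$ more goods than agents, the optimal factor is $\Theta(\max\{\rho^{-1/2},s^{-1/3}\})$. Both factors are attained by complete allocations computable in polynomial time. We also show that the factor $\Theta(\rho^{-1/2})$ does not improve for weak WEFX, and that it falls to $\Theta(1/\rho)$ for WEFX under submodular valuations.
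\end{abstract}

\section{Introduction}

In many applications of \emph{fair division}, the participants have unequal claims. Heirs differ in their relation to the deceased, partners in their investment, and districts in their population. Such claims are modeled by giving each agent a \emph{weight}, and an allocation is \emph{weighted envy-free} if no agent thinks that another receives more value per unit of weight than she does (see the surveys of \citet{amanatidis2023} and \citet{suksompong2025}). With indivisible goods this may be impossible, so one turns to relaxations.

The relaxation ``up to one good'' extends to weights without loss: under additive valuations, a weighted EF1 allocation always exists \citep{chakraborty2021}. The stronger notion of \emph{envy-freeness up to any good (EFX)} \citep{caragiannis2019} behaves differently. \citet{hajiaghayi2023} showed that its weighted version, WEFX, can fail for two or three additive agents, and that the approximation factors in these cases are at most about $0.786$ and $0.795$. They left the existence of approximate WEFX allocations open, and \citet{suksompong2025} asked whether a constant factor can be guaranteed. \citet{neoh2025} obtained the factor $\frac14$ for two additive agents, and exact WEFX for any number of agents with binary additive valuations. They also studied how existence depends on the number of goods in excess of the number of agents.

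For any number of agents with general additive valuations, two guarantees are immediate. Let $\rho$ be the ratio of the largest weight to the smallest, and suppose there are $s\ge1$ more goods than agents.
\begin{itemize}
\item One can ignore the weights and compute a $0.618$-EFX allocation \citep{amanatidis2020}. It is $(0.618/\rho)$-WEFX.
\item One can let each agent pick a good, with an agent of largest weight picking last and taking everything that remains. The result is $(1/s)$-WEFX.
\end{itemize}
Neither guarantee deteriorates as agents are added, but neither makes much use of the weights. This leads to our question: \emph{How much fairness must be lost to unequal entitlements when the number of agents is unrestricted?}

\subsection{Our Contributions}

For additive valuations, we answer this question up to an absolute constant in terms of $\rho$ and $s$. Table~\ref{tab:summary} gives an overview.

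\begin{table}[h]
\centering
\begin{tabular}{c|c|c||c|c}
Property & Valuations & Restriction & Always achievable & Not guaranteed above\\ \hline\hline
WEFX & Additive & weight ratio $\le\rho$ & $1/(78\lceil\sqrt\rho\,\rceil)$ & $\rho^{-1/2}$\\ \hline
WEFX & Additive & $m\le n+s$ & $1/(110\,s^{1/3})$ & $s^{-1/3}$\\ \hline
WWEFX & Additive & weight ratio $\le\rho$ & $1/(78\lceil\sqrt\rho\,\rceil)$ & $\rho^{-1/2}$\\ \hline
WEFX & Submodular & weight ratio $\le\rho$ & $1/(2\rho)$ $^\dagger$ & $1/\rho$
\end{tabular}
\caption{Approximation factors for $n$ agents and $m$ goods, where $n$ is unrestricted. The entry marked $\dagger$ follows from \citet{plaut2020}.}
\label{tab:summary}
\end{table}

In Section~\ref{sec:ratio}, we prove our main result: under additive valuations, the optimal factor for weight ratio $\rho$ is $\Theta(\rho^{-1/2})$, and it can be attained in polynomial time. In particular, no positive constant works for all weights and all numbers of agents. The algorithm performs local search on an \emph{unweighted} Nash product, in which the weights only determine a bonus for holding a single good. It then moves goods from agents of small weight to agents of large weight.

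In Section~\ref{sec:surplus}, we consider instances with few surplus goods. A second algorithm achieves $\Omega(s^{-1/3})$ for additive valuations and arbitrary weights. The better of the two algorithms is optimal up to a constant for every pair $(\rho,s)$, and the transition between them occurs at $s=\Theta(\rho^{3/2})$.

In Section~\ref{sec:variants}, we show that the dependence on $\rho$ stays the same for weak WEFX (WWEFX). In contrast, under submodular valuations, ignoring the weights is already optimal for WEFX up to a factor of two.

We have not optimized the constants. Our first guarantee exceeds $0.618/\rho$ only when $\rho$ is in the thousands.

\subsection{Further Related Work}

Unweighted EFX allocations exist for monotone valuations when $m\le n+3$ \citep{mahara2024}, but need not exist in general, even for submodular valuations \citep{akrami2026}. \citet{lim2026} study the welfare of EFX allocations with few surplus goods, and \citet{lin2026} obtain exact WEFX for binary additive chores.

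Our algorithms draw on several known ideas. \citet{caragiannis2019} derived fairness from Nash welfare by exchange arguments, \citet{gravin2019} trimmed a Nash-optimal allocation to obtain EFX, and \citet{garg2023} approximated Nash welfare by local search. We also use envy cycles \citep{lipton2004}, a pool of unenvied goods \citep{chaudhury2021}, prices as certificates of fairness \citep{barman2018}, and the rounding of \citet{shmoys1993}.

\section{Preliminaries}\label{sec:prelim}

There is a set $N=\{1,\dots,n\}$ of \emph{agents} and a set $G$ of $m$ \emph{goods}. Agent $i$ has a \emph{weight} $w_i>0$ and a monotone \emph{valuation} $v_i:2^G\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. We write $v_i(g)$ for $v_i(\{g\})$, and $w(N')$ for $\sum_{i\in N'}w_i$. Except in Proposition~\ref{prop:submodular}, valuations are \emph{additive}: $v_i(S)=\sum_{g\in S}v_i(g)$. They are \emph{restricted additive} if, moreover, all agents who value a good positively give it the same value. The \emph{weight ratio} of an instance is $\max_i w_i/\min_i w_i$. Statements about running time assume rational inputs written in binary.

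A \emph{partial allocation} is a tuple $\mathcal A=(A_1,\dots,A_n)$ of disjoint subsets of $G$. It is an \emph{allocation} if every good is assigned.

\begin{definition}[$\alpha$-WEFX]
For $\alpha\in(0,1]$, an allocation $\mathcal A$ is \emph{$\alpha$-WEFX} if for all $i,j\in N$ and all $g\in A_j$,
\[
\frac{v_i(A_i)}{w_i}\ \ge\ \alpha\cdot\frac{v_i(A_j\setminus\{g\})}{w_j}.
\]
With equal weights, this property is called \emph{$\alpha$-EFX}.
\end{definition}

The removed good may have value zero. Our algorithms achieve a slightly stronger property, in which no good is removed from a bundle of two or more goods.

\begin{definition}[$C$-balanced]
For $C\ge1$, an allocation $\mathcal A$ is \emph{$C$-balanced} if $v_i(A_j)/w_j\le C\cdot v_i(A_i)/w_i$ for all $i,j\in N$ with $|A_j|\ge2$.
\end{definition}

Every $C$-balanced allocation is $(1/C)$-WEFX. If $m\le n$, giving each agent at most one good is $1$-balanced, so we assume $m>n$. The picking procedure from the introduction is $m$-balanced.

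\section{Bounded Weight Ratio}\label{sec:ratio}

We begin with the negative result, stated so that it also covers Section~\ref{sec:surplus}.

\begin{theorem}\label{thm:negative}
Let $\rho\ge1$, let $s$ be a positive integer, and let $\delta=\max\{\rho^{-1/2},s^{-1/3}\}$. For every $n\ge s+3$, there is a restricted additive instance with $n$ agents, $n+s$ goods, and weight ratio at most $\rho$ that has no $\alpha$-\emph{WEFX} allocation for any $\alpha>\delta$.
\end{theorem}

\begin{proof}
Agents $1,\dots,n-1$ have weight $\delta^{-2}\le\rho$, and agent $n$ has weight $1$. There are $n-2$ \emph{prizes}, each worth $1$ to every agent except $n$. There are also $s+2$ \emph{private goods} $h_1,\dots,h_{s+2}$, where $h_k$ is worth $\delta$ to agents $k$ and $n$. All other values are zero.

Suppose that $\mathcal A$ is $\alpha$-WEFX with $\alpha>\delta$. Some agent $k<n$ has no prize, and hence has value at most $\delta$. Her weight is maximum, so a bundle containing a prize and another good would force $\delta\ge\alpha$. Thus $n-2$ agents hold one prize each and nothing else, and the other two agents share the $s+2\ge3$ private goods. In particular, $v_k(A_k)\le1$ for every $k<n$.

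Agent $n$ is one of these two agents. Otherwise she would have value zero while someone holds two private goods. If she holds $h_k$ and another good, the condition for agent $k$ towards agent $n$ gives $\delta^2\ge\alpha\delta$, a contradiction. So she holds at most one private good, and the other agent holds at least $s+1$. The condition for agent $n$ towards that agent now gives $\delta\ge\alpha s\delta^3\ge\alpha$, again a contradiction.
\end{proof}

Taking $s=\lceil\rho^{3/2}\rceil$ rules out every factor above $\rho^{-1/2}$. Our main result matches this bound up to a constant.

\begin{theorem}\label{thm:ratio}
Every additive instance with weight ratio at most $\rho$ has a $\frac{1}{78\lceil\sqrt\rho\,\rceil}$-\emph{WEFX} allocation, and one can be computed in polynomial time.
\end{theorem}

In the instance above, the difficulty comes from agents of large weight who must hold a single good. They object when their private goods go to an agent of small weight, yet they cannot take those goods themselves. We will arrange that any agent who objects strongly can take additional goods.

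Let $q=\lceil\sqrt\rho\,\rceil$, and scale the weights so that $1\le w_i\le q^2$. For now, assume that $v_i(g)>0$ for all $i$ and $g$. Call agent $i$ \emph{heavy} if $w_i>q$, and \emph{light} otherwise. Define her \emph{bonus} $\theta_i$, and her \emph{score} for a nonempty set $S$, by
\[
\theta_i=\min\Big\{1,\frac q{w_i}\Big\},\qquad
\phi_i(S)=\max\Big\{v_i(S),\ (1+\theta_i)\max_{g\in S}v_i(g)\Big\}.
\]
Note that $\theta_i\ge1/q$ and $\theta_i\ge1/w_i$.

Consider a partial allocation $\mathcal B$ with nonempty bundles. Let $P$ be the set of unallocated goods, let $y_i=\phi_i(B_i)$, and let $\Phi(\mathcal B)=\prod_i y_i$. We have
\begin{equation}\label{eq:score}
y_i\ \ge\ v_i(B_i)\ \ge\ \frac{y_i}{1+\theta_i}\ \ge\ \max\Big\{\frac12,\,1-\theta_i\Big\}\,y_i.
\end{equation}
We say that $\mathcal B$ is \emph{reduced} if $|B_i|\ge2$ implies $v_i(B_i)>(1+\theta_i)\max_{g\in B_i}v_i(g)$. A bundle violating this condition can be replaced by its owner's favorite good in it, without changing $\Phi$.

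If $\mathcal B$ is reduced and $|B_i|\ge2$, then $y_i=v_i(B_i)$, and $B_i$ splits into two \emph{halves}, each worth at least $\theta_iy_i/3$ to agent $i$. To form the first half, take goods in nonincreasing order of value until their value reaches $y_i/3$. If one good suffices, the rest is worth more than $\theta_iy_i/(1+\theta_i)\ge\theta_iy_i/2$. Otherwise the first half is worth less than $2y_i/3$.

Let $J$ be the set of light agents $j$ with $|B_j|\ge2$. For $j\in J$, each half of $B_j$ is worth at least $y_j/3$ to $j$.

\begin{definition}[Stability]
A reduced partial allocation $\mathcal B$ with nonempty bundles is \emph{stable} if the following conditions hold.
\begin{enumerate}
\item[(S1)] $v_i(P)\le\theta_iy_i$ for all $i\in N$.
\item[(S2)] If $|B_j|\ge2$, then $v_i(B_j)\le6y_i/\theta_j$ for all $i\in N$.
\item[(S3)] If $k$ is heavy and $v_k(B_j)>\theta_ky_k$ for some $j\in J$, then $v_i(B_k)\le6y_i/\theta_k$ for all $i\in N$.
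\item[(S4)] For each $j\in J$, each half $H$ of $B_j$ contains a set $T_H$ with $v_j(T_H)\ge w_jy_j/(6q)$ such that either $|T_H|=1$, or $v_k(T_H)\le6w_j\theta_ky_k$ for all heavy $k$.
\item[(S5)] There is an agent $d$ with $v_i(B_d)\le6w_d\theta_iy_i$ for all $i\in N$.
\end{enumerate}
\end{definition}

Condition (S3) says that a heavy agent who values the bundle of some $j\in J$ is not much envied, so she can take more goods. Condition (S4) gives each $j\in J$ a smaller bundle that she can safely keep.

\begin{lemma}\label{lem:improve}
Let $\mathcal B$ be a reduced partial allocation with nonempty bundles. In polynomial time, one can either verify that $\mathcal B$ is stable and find the sets $T_H$ and the agent $d$, or find a partial allocation $\mathcal B'$ with nonempty bundles and $\Phi(\mathcal B')\ge\big(1+\frac1{12q^2}\big)\Phi(\mathcal B)$.
\end{lemma}

\begin{proof}
We treat the conditions in turn, using \eqref{eq:score} and $\phi_i\ge v_i$ throughout.

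\emph{(S1).} If the condition fails for $i$, add $P$ to $B_i$. This multiplies $\Phi$ by at least
\[
\frac1{1+\theta_i}+\theta_i=1+\frac{\theta_i^2}{1+\theta_i}\ge1+\frac1{2q^2}.
\]

\emph{(S2).} If the condition fails for $i$ and $j$, then $i\ne j$. Move the half of $B_j$ that $i$ prefers to $B_i$. This multiplies $\Phi$ by at least $\big(\frac12+\frac3{\theta_j}\big)\frac{\theta_j}3\ge1+\frac1{6q}$.

\emph{(S3).} If the condition fails for $i$, $j$ and $k$, then $i\ne k$. If $i=j$, exchanging $B_j$ and $B_k$ multiplies $\Phi$ by more than $6$. Otherwise, give $B_k$ to $i$ in addition to $B_i$, give $k$ the half of $B_j$ that she prefers, and leave the other half with $j$. This multiplies $\Phi$ by at least
\[
\Big(\frac12+\frac6{\theta_k}\Big)\cdot\frac{\theta_k}2\cdot\frac13\ge1+\frac1{12q}.
\]

\emph{(S4).} Fix $j\in J$ and a half $H$ of $B_j$, and let $c=\lceil q/(2w_j)\rceil$. Since $q/w_j\ge1$, we have $c\le q/w_j$, so $y_j/(6c)\ge w_jy_j/(6q)$. If some good in $H$ is worth at least $y_j/(6c)$ to $j$, let $T_H$ consist of that good. Otherwise, since $v_j(H)\ge y_j/3$, we can greedily form $c$ disjoint subsets of $H$, each worth between $y_j/(6c)$ and $y_j/(3c)$ to $j$. If one of them is worth at most $6w_j\theta_ky_k$ to every heavy $k$, take it as $T_H$.

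In the remaining case, give each of the $c$ subsets to a heavy agent for whom this inequality fails. An agent $k$ who receives $c_k\ge1$ subsets multiplies her score by at least
\[
1-\theta_k+6c_kw_j\theta_k\ \ge\ 1+5c_kw_j\theta_k\ \ge\ 1+5c_kw_j/q.
\]
The product of these factors is at least $1+5cw_j/q\ge7/2$. Agent $j$ retains the other half of $B_j$, so $\Phi$ is multiplied by at least $7/6$.

\emph{(S5).} If the condition fails, then for every agent $d$ there is an agent $i=i(d)$ with
\[
v_i(B_d)>6w_d\theta_iy_i\ge6\,(w_d/w_i)\,y_i.
\]
In particular, $i(d)\ne d$. Take a cycle of the map $d\mapsto i(d)$, and pass $B_d$ to $i(d)$ for each $d$ on it. The weights cancel around the cycle, so $\Phi$ is multiplied by more than $6$.
\end{proof}

Algorithm~\ref{alg:ratio} finds a stable partial allocation and completes it. Whenever heavy agents object to the bundle of some $j\in J$, the strongest objector takes all of it except a safe part.

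\begin{algorithm}[h]
\caption{Returns a $78q$-balanced allocation.}\label{alg:ratio}
\begin{algorithmic}[1]
\STATE Start with one good per agent. Apply Lemma~\ref{lem:improve}, reducing after each change, until it verifies that the current partial allocation $\mathcal B$ is stable.
\STATE $A_i\leftarrow B_i$ for all $i\in N$, and $z_k\leftarrow y_k$ for all heavy $k$
\FOR{$j\in J$}
\STATE $\beta_j\leftarrow\max_{k\text{ heavy}}\ v_k(B_j)/(\theta_kz_k)$, or $0$ if no agent is heavy
\IF{$\beta_j>6w_j$}
\STATE Let $k$ attain the maximum, and let $H$ be a half of $B_j$ with $v_k(H)\le v_k(B_j)/2$
\STATE $A_j\leftarrow T_H$;\quad $A_k\leftarrow A_k\cup(B_j\setminus T_H)$;\quad $z_k\leftarrow z_k+v_k(B_j\setminus T_H)$
\ENDIF
\ENDFOR
\STATE Add $P$ to $A_d$, where $d$ is the agent from (S5), and return $\mathcal A$
\end{algorithmic}
\end{algorithm}

From here on, $y_i$, $P$ and $J$ refer to the stable $\mathcal B$. For a heavy agent $k$, let $J_k$ be the set of agents from whom she receives goods in the loop.

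\begin{lemma}\label{lem:absorb}
For every heavy agent $k$, $\sum_{j\in J_k}\beta_j\le6w_k$.
\end{lemma}

\begin{proof}
Assume that $J_k\ne\emptyset$. Let $\ell$ be its last member to be processed, and let $z$ be the value of $z_k$ just before $\ell$ is processed. Since $\beta_\ell>6$ and $\theta_\ell=1$, condition (S2) gives $6\theta_kz<v_k(B_\ell)\le6y_k$. Hence $z<y_k/\theta_k$. Each earlier $j\in J_k$ increased $z_k$ by at least $v_k(B_j)/2$, so
\[
\sum_{j\in J_k}v_k(B_j)\ \le\ 2(z-y_k)+6y_k\ \le\ 6y_k/\theta_k.
\]
As $z_k\ge y_k$ at all times, $\sum_{j\in J_k}\beta_j\le6/\theta_k^2=6w_k^2/q^2\le6w_k$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $t_i=y_i$ if $i$ is light, and let $t_i=\theta_iz_i$ if $i$ is heavy, using the final value of $z_i$. In both cases $t_i\ge\theta_iy_i\ge y_i/q$. We first show that
\begin{equation}\label{eq:own}
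v_i(A_i)/w_i\ \ge\ t_i/(6q)\qquad\text{for all }i\in N.
\end{equation}
A heavy agent has $v_i(A_i)\ge z_i/2=w_it_i/(2q)$ by \eqref{eq:score}. A light agent who keeps $B_i$ has $v_i(A_i)\ge y_i/2\ge w_it_i/(2q)$. For any other light agent, \eqref{eq:own} follows from (S4).

Next, fix $i\in N$. For every $j\in J$,
\begin{equation}\label{eq:piece}
v_i(B_j)\ \le\ \max\{6,\beta_j\}\,t_i.
\end{equation}
For light $i$ this follows from (S2). For heavy $i$ it follows from the definition of $\beta_j$, since $z_i$ never decreases.

Let $j$ be any agent with $|A_j|\ge2$. We claim that $v_i(A_j\cap B_j)\le6w_jt_i$. One of the following cases applies.
\begin{itemize}
\item If $j=d$, the claim follows from (S5).
\item If $j\in J$ keeps $B_j$, then $\beta_j\le6w_j$, and the claim follows from \eqref{eq:piece}.
\item If $j\in J$ keeps a set $T_H$ with $|T_H|\ge2$, the claim follows from (S4) for heavy $i$, and from (S2) for light $i$.
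\item If $j$ is heavy and $|B_j|\ge2$ or $J_j\ne\emptyset$, then (S2) or (S3), respectively, gives $v_i(B_j)\le6y_i/\theta_j=6w_jy_i/q\le6w_jt_i$.
\end{itemize}
By \eqref{eq:piece} and Lemma~\ref{lem:absorb}, any goods that $j$ receives in the loop are worth at most $6w_jt_i$ to $i$ in total. By (S1), $v_i(P)\le t_i\le w_jt_i$. Therefore $v_i(A_j)/w_j\le13t_i$. Together with \eqref{eq:own}, this shows that $\mathcal A$ is $78q$-balanced.

We now bound the running time. If $q>m$, the picking procedure already gives the guarantee, so assume $q\le m$. After scaling the values to positive integers, we have $1\le\Phi\le\prod_i2v_i(G)$. Hence Lemma~\ref{lem:improve} is applied $\mathcal O\big(m^2\sum_i\log(2v_i(G))\big)$ times.

Finally, we remove the assumption of positive values by adding $\varepsilon>0$ to every $v_i(g)$. There are finitely many allocations, so one of them is $78q$-balanced for arbitrarily small $\varepsilon$, and hence for $\varepsilon=0$. For the computation, scale the original values and weights to integers and take $\varepsilon<1/(78qm\max_jw_j)$. If an allocation is $78q$-balanced for the perturbed values, then $w_iv_i(A_j)<78q\,w_jv_i(A_i)+1$ whenever $|A_j|\ge2$. By integrality, it is $78q$-balanced for the original values.
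\end{proof}

\section{Few Surplus Goods}\label{sec:surplus}

The instance of Theorem~\ref{thm:negative} uses about $\rho^{3/2}$ surplus goods to reach the bound $\rho^{-1/2}$. We next show that this many are needed, up to a constant factor.

\begin{theorem}\label{thm:surplus}
Let $s$ be a positive integer. Every additive instance with $m\le n+s$ and arbitrary weights has a $\frac1{110\,s^{1/3}}$-\emph{WEFX} allocation, and one can be computed in polynomial time.
\end{theorem}

Together with Theorems~\ref{thm:negative} and~\ref{thm:ratio}, this determines the joint dependence on the two parameters.

\begin{corollary}
Let $\delta=\max\{\rho^{-1/2},s^{-1/3}\}$. The best \emph{WEFX} factor that can be guaranteed over all additive instances with any number of agents, weight ratio at most $\rho$, and $m\le n+s$ lies between $\delta/156$ and $\delta$.
\end{corollary}

In this section, we scale and relabel so that $w_n=\max_iw_i=1$. Let $q$ be the least integer with $q^3>m-n$, so that $2\le q\le2s^{1/3}$. We will construct a $55q$-balanced allocation.

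Each agent has a \emph{target} $x_i>0$. Her \emph{bid} for a good is $u_i(g)=w_iv_i(g)/x_i$, and the \emph{price} of the good is $p(g)=\max_iu_i(g)$. Bids and prices extend additively to sets. A good is \emph{small} if $v_i(g)\le x_i$ for all $i$. For such a good, $u_i(g)\le w_i$ and $p(g)\le1$.

At any time, each agent has one of three roles.
\begin{itemize}
\item A \emph{holder} holds one good. The goods not held by holders form the \emph{stock} $S$.
\item A \emph{volunteer} $k$ claims one good $c_k\in S$. Let $V$ be the set of volunteers.
\item A \emph{sampler} $i$ claims a fraction $w_i/q$ of each good in a set $R_i\subseteq S$. The \emph{load} $\lambda(g)$ is the total fraction of $g$ claimed by samplers.
\end{itemize}
Volunteers accept less than their targets, and will take the goods that are left over. Samplers spread their claims so widely that the volunteers can object to only part of them.

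Initially, agents $1,\dots,n$ in turn become holders of their favorite remaining good. An agent's target is her value for that good. If this value is zero, her target is half of her least positive value for a good, or $1$ if there is no such value. All stock goods, and the good of agent $n$, are then small. We use three rules. In each of them, the agent involved gives up her previous good or claim.
\begin{description}
\item[Rule 1.] If some $g\in S$ is not small, the lowest-indexed agent $i$ with $v_i(g)>x_i$ becomes its holder and sets $x_i=v_i(g)$.
\item[Rule 2.] If some $g\in S$ is not claimed by a volunteer and has $p(g)>2/q$, a highest bidder $k$ for $g$ becomes a volunteer with $c_k=g$. She then doubles her target.
\item[Rule 3.] Let $E_i=\{g\in S:\lambda(g)<1,\ p(g)\le q\,u_i(g)\}$. If $u_i(E_i)\ge22q$ for some agent $i$, she becomes a sampler, with $R_i$ an inclusion-minimal subset of $E_i$ satisfying $u_i(R_i)\ge22q$. She then doubles her target.
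\end{description}
After each use of Rule 2 or Rule 3, we apply Rule 1 as long as possible. In \emph{Phase 1}, we apply Rule 2 as long as possible. In \emph{Phase 2}, while $w(V)<q$, we apply Rule 2 if possible and Rule 3 otherwise, stopping if neither applies.

The following two lemmas are proved in the appendix. The first describes the outcome of this process.

\begin{lemma}\label{lem:process}
The process ends in polynomial time. At the end, all stock goods are small, and the following statements hold.
\begin{enumerate}
\item[(a)] Each holder $i$ values her good at $x_i$, or values every small good at zero. If agent $n$ is a holder, her good is small.
\item[(b)] The goods $c_k$ are distinct. Each $k\in V$ has $w_k>2/q$, $p(c_k)\le w_k$, and $v_k(c_k)\ge x_k/q$.
\item[(c)] Each sampler $i$ has $11q\le u_i(R_i)\le12q$, and $p(g)\le2q\,u_i(g)$ for all $g\in R_i$. All loads are below $3/2$.
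\item[(d)] If there is a sampler, then $w(V)\le3q/2$. If $w(V)<q$, then $u_i(E_i)<22q$ for all $i$.
\item[(e)] $p(S)\le7q\max\{q,w(V)\}$.
\end{enumerate}
\end{lemma}

The second is a form of the rounding of \citet{shmoys1993}.

\begin{lemma}\label{lem:round}
Let $S$ be a set of small goods, and let $f_{ig}\ge0$ satisfy $\sum_if_{ig}\le1$ for all $g\in S$. In polynomial time, one can find disjoint sets $C_i\subseteq\{g:f_{ig}>0\}$ that cover every good with $\sum_if_{ig}=1$ and satisfy $|u_i(C_i)-\sum_gf_{ig}u_i(g)|\le w_i$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:surplus}]
Run the process and fix the final targets. Each holder keeps her good, and each volunteer $k$ receives $c_k$. Let $Y=\{c_k:k\in V\}$. We allocate $S\setminus Y$ in three steps, referring to the parts of Lemma~\ref{lem:process} by their letters.

\emph{Step 1: reserving goods for volunteers.} Start with $U=V$. For $k\in U$, let $M_k$ consist of the unreserved goods $g\in S\setminus Y$ such that $q\,u_k(g)>p(g)$ and $k$ is the highest bidder for $g$ within $U$, with ties broken by index. While some $k\in U$ has $u_k(M_k)\ge5w_k$, reserve an inclusion-minimal $T_k\subseteq M_k$ with $u_k(T_k)\ge5w_k$, delete $k$ from $U$, and recompute the sets. When this loop ends, put $T_k=M_k$ for every $k\in U$.

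Let $T=\bigcup_{k\in V}T_k$. For the final set $U$, define an additive function $p^*$ by
\[
p^*(g)=\max\big(\{p(g)\}\cup\{q\,u_k(g):k\in U\}\big)\ \le\ q\,p(g).
\]
All stock goods are small, so $u_k(T_k)\le6w_k$. Since $U$ only shrinks, $p^*(g)\le q\,u_k(g)$ for $g\in T_k$. Moreover, a good of $S\setminus Y$ with $p^*(g)>p(g)$ is either reserved in the loop or lies in a final set $M_k$. Hence
\begin{equation}\label{eq:reserve}
p^*(T_k)\le6qw_k\ \text{ for all }k\in V,\qquad p^*=p\ \text{ on }S\setminus(Y\cup T).
\end{equation}

\emph{Step 2: rounding the claims.} For each sampler $i$, let
\[
Q_i=\{g\in R_i\setminus Y:p^*(g)\le2q\,u_i(g)\},\qquad r_i=w_i/q.
\]
By (c) and \eqref{eq:reserve}, every good in $R_i\setminus(Q_i\cup Y)$ lies in $T$, and it has $u_i(g)<p^*(g)/(2q)$. Using (b) and (d), we obtain
\[
u_i(Q_i)\ \ge\ 11q-p(Y)-\frac{p^*(T)}{2q}\ \ge\ 11q-4w(V)\ \ge\ 5q.
\]
For each $k\in V\setminus U$, let $Q_k=T_k$ and $r_k=1$. Every sampler and every agent in $V\setminus U$ then satisfies $5w_i\le r_iu_i(Q_i)\le12w_i$.

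Let $\mu(g)=\sum_{i:g\in Q_i}r_i$. The sets $T_k$ are disjoint, so $\mu(g)\le5/2$ by (c). Apply Lemma~\ref{lem:round} with $f_{ig}=r_i/\max\{1,\mu(g)\}$ for $g\in Q_i$, and $f_{ig}=0$ otherwise. Each of these agents receives a set $C_i\subseteq Q_i$ with
\[
w_i\le u_i(C_i)\le13w_i,
\]
and every good with $\mu(g)\ge1$ is allocated. Then give each volunteer $k$ the unallocated goods of $T_k$.

Let $D$ be the set of goods still unallocated. A good $g\in D$ lies outside $Y\cup T$, so $p^*(g)=p(g)$, and $g\in R_i$ implies $g\in Q_i$. Consequently, $\lambda(g)=\mu(g)<1$.

\emph{Step 3: allocating the rest.} Each volunteer $k$ in turn takes the remaining goods of $D$ in nonincreasing order of $u_k(g)/p(g)$, with goods of price zero last. She stops when their total price exceeds $7qw_k$, or when no good remains. Let $F_k$ be the set she takes. By (b), $p(F_k)\le7qw_k+1\le8qw_k$. Agent $n$ receives the set $X$ of goods left after this. We have now defined an allocation $\mathcal A$.

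\emph{Analysis.} Fix agents $i$ and $j$ with $|A_j|\ge2$. Then $j$ is a sampler, a volunteer, or agent $n$, so all goods in $A_j$ are small. We may therefore assume that $i$ values some small good positively. Put $\sigma_i=v_i(A_i)/x_i=u_i(A_i)/w_i$. If $i\notin U$, then $\sigma_i\ge1$ by (a) and Step 2. If $i\in U$, then $\sigma_i\ge1/q$ by (b). In both cases, $u_i(g)\le\sigma_ip^*(g)$ for every good $g$.

We have $p^*(A_j\setminus X)\le26qw_j$. For a sampler, this follows from $p^*(C_j)\le2q\,u_j(C_j)$. For a volunteer, $A_j\setminus X\subseteq\{c_j\}\cup T_j\cup F_j$, which gives the bound $(1+6+8)qw_j$. If $j=n$ is a holder, her good has $p^*$ at most $q$. Thus
\begin{equation}\label{eq:priced}
u_i(A_j\setminus X)\le26qw_j\sigma_i.
\end{equation}

Suppose that $X\ne\emptyset$. Then $p(F_k)>7qw_k$ for every volunteer $k$, so (e) implies $w(V)<q$ and $p(X)\le7q^2$. Every good in $X\setminus E_i$ has load below $1$, and hence has $u_i(g)<p(g)/q$. If $i\notin U$, then (d) gives
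\[
u_i(X)\le22q+p(X)/q\le29q\sigma_i.
\]
If $i\in U$, the order in Step 3 gives
\[
u_i(X)\le p(X)\,\frac{u_i(F_i)}{p(F_i)}\le7q^2\cdot\frac{\sigma_iw_i}{7qw_i}=q\sigma_i.
\]
The set $X$ goes to an agent of weight $1$. Together with \eqref{eq:priced}, these bounds give $u_i(A_j)\le55qw_j\sigma_i$, which is equivalent to $v_i(A_j)/w_j\le55q\,v_i(A_i)/w_i$. All three steps take polynomial time, and $55q\le110s^{1/3}$.
\end{proof}

\section{Weak WEFX and Submodular Valuations}\label{sec:variants}

We close with two variants considered by \citet{neoh2025}. The first is weak WEFX, in which the good may be either removed from the envied bundle or copied into the envious agent's bundle. We use its multiplicative version.

\begin{definition}[$\alpha$-WWEFX]
An allocation $\mathcal A$ is \emph{$\alpha$-WWEFX} if for all $i,j\in N$ and all $g\in A_j$,
\[
\frac{v_i(A_i)}{w_i}\ge\alpha\cdot\frac{v_i(A_j\setminus\{g\})}{w_j}
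\qquad\text{or}\qquad
\frac{v_i(A_i\cup\{g\})}{w_i}\ge\alpha\cdot\frac{v_i(A_j)}{w_j}.
\]
\end{definition}

Theorem~\ref{thm:ratio} applies to this weaker notion. The proof of Theorem~\ref{thm:negative} does not, because two prizes may now share a bundle. Choosing the values of the prizes at random restores the bound, as we show in the appendix.

\begin{theorem}\label{thm:weak}
For every $\rho>1$ and all sufficiently large $n$, there is a restricted additive instance with $n$ agents and weight ratio $\rho$ that has no $\alpha$-\emph{WWEFX} allocation for any $\alpha>\rho^{-1/2}$.
\end{theorem}

The second variant drops additivity. A valuation $v$ is \emph{submodular} if $v(S)+v(T)\ge v(S\cup T)+v(S\cap T)$ for all $S,T\subseteq G$. An adaptation of the binary submodular example of \citet{neoh2025} shows that Theorem~\ref{thm:ratio} does not extend to this class.

\begin{proposition}\label{prop:submodular}
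Under submodular valuations with weight ratio at most $\rho$, a $\frac1{2\rho}$-\emph{WEFX} allocation always exists. No factor above $1/\rho$ can be guaranteed, even when $n=2$.
\end{proposition}

\begin{proof}
\citet{plaut2020} proved that a $\frac12$-EFX allocation exists under monotone subadditive valuations, which include our submodular valuations. Such an allocation is $\frac1{2\rho}$-WEFX.

For the negative part, take $m\ge\rho^2+2$ goods, weights $w_1=1$ and $w_2=\rho$, and valuations $v_1(S)=|S|$ and $v_2(S)=\min\{1,|S|\}$. Consider an $\alpha$-WEFX allocation. If $|A_1|\ge2$, the condition for agent $2$ gives $1/\rho\ge\alpha$. Otherwise, the condition for agent $1$ gives $1\ge\alpha(m-2)/\rho\ge\alpha\rho$.
\end{proof}

\section{Conclusion}

For an unrestricted number of agents with additive valuations, we showed that the optimal WEFX factor is $\Theta(\max\{\rho^{-1/2},s^{-1/3}\})$, where $\rho$ bounds the weight ratio and $s$ bounds the number of surplus goods. The hard instances use only two weights and two nonzero values. They are therefore close to the binary additive instances, for which exact WEFX allocations exist \citep{neoh2025}.

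Several questions remain. Our positive and negative bounds differ by large constants, and it would be useful to have sharper guarantees for small $\rho$. We also do not know whether our factors can be achieved together with weighted EF1. Finally, one could ask for the optimal factor for each fixed weight vector. For example, is there a positive constant factor, independent of $n$, for the weights $w_i=1/i$?

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Omitted Proofs from Section~\ref{sec:surplus}}

\subsection{Proof of Lemma~\ref{lem:process}}

Targets only increase, so prices only decrease and small goods stay small. Only Rule 1 removes goods from the stock, and it never removes a small one. Claims are made when all stock goods are small, so claimed goods remain in the stock. An agent's target changes only when she is involved in a rule, so her bids stay fixed for as long as she keeps her good or claim.

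Rule 1 raises a target $x_i$ to one of the values $v_i(g)$, so it is used at most $nm$ times. Rules 2 and 3 double $x_i$ only when $x_i\le q\,v_i(G)$, and $x_i$ starts at no less than half of the least positive value of agent $i$. Hence the number of steps is polynomial in the input length. At the end, Rule 1 does not apply, so all stock goods are small.

We show that (a)--(c) hold throughout the process, and then prove (d) and (e).

\emph{(a).} A holder whose good is not worth $x_i$ to her has never been involved in a rule. Her target is below all of her positive values, so she values every small good at zero. Agent $n$ takes a good through Rule 1 only if no other agent values it above her own target. That good is small once $x_n$ is updated.

\emph{(b).} Rule 2 never assigns a good that a volunteer already claims. Just before the doubling, $2/q<p(c_k)=u_k(c_k)\le w_k$. After it, $u_k(c_k)>1/q$, so $v_k(c_k)>x_k/(qw_k)\ge x_k/q$.

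\emph{(c).} By minimality, $22q\le u_i(R_i)<22q+1$ just before the doubling. The doubling halves the bids of agent $i$, which gives the stated bounds. She claims only goods of load below $1$, and adds at most $1/q\le1/2$ to each load.

\emph{(d).} Samplers appear only in Phase 2. Each iteration of that phase starts with $w(V)<q$ and adds at most one volunteer. So if any iteration occurs, the process ends with $w(V)<q+1\le3q/2$. If the process ends with $w(V)<q$, then Rule 3 does not apply.

\emph{(e).} Each sampler $i$ contributes $(w_i/q)|R_i|\ge u_i(R_i)/q\ge11$ to the total load, which is at most $3|S|/2$. Thus there are at most $|S|/2$ samplers. Since $|S|$ equals $m-n$ plus the number of non-holders, we get $|S|\le2(q^3+|V|)$. Also, $|V|\le q\,w(V)/2$ by (b).

Call the end of Phase 1, and each moment just before a use of Rule 3, a \emph{checkpoint}. At a checkpoint, Rule 2 does not apply, so
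\[
p(S)\ \le\ w(V)+\frac2q\,|S|\ \le\ 4q^2+3w(V).
\]
If Phase 2 applies no rule, this proves (e).

Otherwise, consider the last checkpoint. There $w(V)<q$, so the stock has price at most $4q^2+3q$. Afterwards, Rule 3 is used at most once. Hence, with at most one exception, every agent who is a holder at that checkpoint but not at the end is a volunteer at the end. No good of the checkpoint stock leaves it, so the final stock has at most $1+|V|$ additional goods, where $V$ is the final set of volunteers. Each of these goods has price at most $1$. Since $q\ge2$,
\[
p(S)\ \le\ 4q^2+3q+1+\frac{q\,w(V)}2\ \le\ 7q\max\{q,w(V)\}.
\]

\subsection{Proof of Lemma~\ref{lem:round}}

For each agent $i$, list the goods with $f_{ig}>0$ in nonincreasing order of $u_i(g)$. Pour the amounts $f_{ig}$, in this order, into consecutive slots of capacity $1$. This defines a fractional matching between slots and goods. The bipartite matching polytope is integral, so there is a matching within the support that covers every full slot and every good with $\sum_if_{ig}=1$. It can be found in polynomial time. Let $C_i$ consist of the goods matched to the slots of agent $i$.

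Suppose that agent $i$ has $L\ge1$ slots, and let $b_\ell$ be her total fractional bid in slot $\ell$. All slots but the last are full. For $\ell<L$, slot $\ell$ is matched to a good with bid at least $b_{\ell+1}$. Hence $u_i(C_i)\ge\sum_\ell b_\ell-b_1\ge\sum_\ell b_\ell-w_i$. For $\ell\ge2$, a good matched to slot $\ell$ has bid at most $b_{\ell-1}$, while a good matched to slot $1$ has bid at most $w_i$. Hence $u_i(C_i)\le\sum_\ell b_\ell+w_i$.

\section{Omitted Proofs from Section~\ref{sec:variants}}

\subsection{Proof of Theorem~\ref{thm:weak}}

Let $\delta=\rho^{-1/2}$, $L=n-1$, and $r=\lfloor3\log_2L\rfloor+1$. Agents $1,\dots,L$ have weight $\rho$, and agent $n$ has weight $1$. There are private goods $h_1,\dots,h_L$, where $h_k$ is worth $\delta$ to agents $k$ and $n$, and zero to the others. There are also $L-r$ prizes, which agent $n$ values at zero. Each agent $k\le L$ values each prize at $0$ or $1$, independently and uniformly at random.

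For a set $K\subseteq\{1,\dots,L\}$ of size $r$, a \emph{$K$-block} is either one prize that is worth zero to all agents in $K$, or two prizes that each agent in $K$ values equally. There are at most $L^r$ choices of $K$, and at most $L^{2r}$ families of $r$ disjoint sets of one or two prizes. Each such family consists of $K$-blocks with probability $2^{-r^2}$. Since $L^{3r}2^{-r^2}<1$, we can fix the values so that no $K$ has $r$ disjoint $K$-blocks.

Suppose that $\mathcal A$ is $\alpha$-WWEFX with $\alpha>\delta$. Either alternative in the definition implies
\begin{equation}\label{eq:transfer}
\frac{v_i(A_i\cup\{g\})}{w_i}\ \ge\ \alpha\cdot\frac{v_i(A_j\setminus\{g\})}{w_j}\qquad\text{for all }i,j\in N\text{ and }g\in A_j.
\end{equation}
Choose a set $K\subseteq\{1,\dots,L\}$ of $r$ agents who receive no prize. Consider $k\in K$ and a bundle containing a good that $k$ values at $1$. Then $k$ values every good in that bundle at $1$. Indeed, any other good $g$ would give $v_k(A_k\cup\{g\})\le\delta<\alpha$, contradicting \eqref{eq:transfer} because $k$ has maximum weight.

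It follows that any two prizes in the same bundle form a $K$-block, and so does any prize that shares a bundle with a private good. A bundle of size at least two with $b$ prizes therefore contains at least $b/3$ disjoint $K$-blocks. So fewer than $3r$ prizes lie in such bundles, and all but at most $4r$ agents hold a single prize and nothing else.

If agent $n$ has more than $4r$ private goods, one of them is $h_k$ for an agent $k$ who holds a single prize. Apply \eqref{eq:transfer} for $k$ towards $n$, with $g$ another private good in $A_n$. This gives $1/\rho\ge\alpha\delta$, contradicting $\alpha>\delta$.

Hence agent $n$ has at most $4r$ private goods, and some other agent $j$ has at least $L/(4r)-1$ of them. Applying \eqref{eq:transfer} for $n$ towards $j$, with $g$ a private good, gives
\[
4r+1\ \ge\ \frac\alpha\rho\Big(\frac L{4r}-2\Big).
\]
Since $\alpha/\rho>\rho^{-3/2}$ and $r=\mathcal O(\log L)$, this fails for all sufficiently large $n$.

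\end{document}
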